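# Personalised Federated 𝒳-armed Bandits with Gaussian Process Priors: The Optimal Regret and the Failure of Thompson Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Arabzadeh, Grant and Leslie bound the regret of personalised federated $\mathcal X$-armed bandits by $\widetilde O(T^{(d'+2)/(d'+3)})$, a rate that is never below $T^{2/3}$. They suggest that Thompson sampling or Bayesian optimisation might do better, particularly on smooth functions. We determine how much can be gained. For smooth Gaussian process priors on a torus, the optimal Bayes regret is $\Theta(\Lambda_T\sqrt T)$, where $\Lambda_T$ is an explicit frequency read from the spectrum of the kernel. This gives $\Theta(T^{\nu/(2\nu-1)})$ for Matérn priors with $\nu>2$ and $\Theta(\sqrt{T\log T})$ for the squared exponential prior, in every dimension. Thompson sampling has regret at least $T/\mathrm{polylog}\,T$ under both priors, even with exact posteriors and unlimited communication. Under the squared exponential prior it also breaks the symmetry between clients: with positive probability one client has regret $\widetilde O(\sqrt T)$ and all the others have nearly linear regret.

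## 1 Introduction

A hospital choosing a dose may care both about its own patients and about the population served by a network of hospitals. It can measure only the first effect. To learn the second, it needs other hospitals to try doses near its preferred one, although they prefer different doses. Personalisation therefore makes each member of a federation depend on experiments that the others have no reason of their own to run.

Arabzadeh et al. (2024) model this with an $\mathcal X$-armed bandit (Bubeck et al., 2011) in which each client maximises a mixture of its local objective and the average objective. Their algorithm PF-XAB makes every client sample the active regions of all clients. They state a regret bound of $\widetilde O(T^{(d'+2)/(d'+3)})$, where $d'\ge0$ is a near-optimality dimension, and give no lower bound. They close by proposing Thompson sampling and Bayesian optimisation as routes to faster exploration. We study both proposals in the usual setting for those methods, where the objectives are drawn from a Gaussian process.

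### 1.1 Federated Bandits and Bayesian Optimisation

Shi et al. (2021) introduced the mixed objective for finitely many arms, and Réda et al. (2022) proved an instance-dependent lower bound for it. The closest result to ours is that of Salgia et al. (2023), who take the worst case over a ball of a reproducing kernel Hilbert space. Up to logarithms, their optimal rates in dimension $D$ are $T^{2/3}$ for the squared exponential kernel and $T^{(2\nu+D)/(3\nu+D)}$ for Matérn kernels. These rates do not determine the Bayes regret, which we show to be polynomially smaller.

For a single Bayesian agent, further smoothness does not change the exponent. Scarlett (2018) proves $\Omega(\sqrt T)$ and $O(\sqrt{T\log T})$ bounds in one dimension for both kernel families, with $\nu>2$. Iwazaki (2025) proves high-probability $\widetilde O(\sqrt T)$ bounds in higher dimensions for sufficiently smooth kernels. With personalisation, we find that the exponent depends on $\nu$.

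Our Matérn exponent can be guessed from the frequentist optimisation error $n^{-(\nu-1)/\nu}$ of Polyak and Tsybakov (1990). The idea of locating a maximum roughly and then sampling around it is also established (Belitser et al., 2012). Our task is to obtain bounds under the prior, for general spectra and without logarithmic loss. The lower bound must also exclude cheap extrapolation from a client's own optimum.

Single-agent Thompson sampling has strong Bayesian guarantees (Russo and Van Roy, 2014). It is known to fail when informative actions are certain to be suboptimal (Russo and Van Roy, 2018). Here no region is ever certain to be suboptimal, and the failure arises from the interaction between clients.

### 1.2 Main Contributions

1. We prove a lower bound of order $\Lambda_T\sqrt T$ for every policy, whatever its communication. A refinement of PF-XAB attains it with $O(\log T)$ communication rounds (Theorem 3.5).
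2. We prove that Thompson sampling has Bayes regret at least $T/\mathrm{polylog}\,T$ for Matérn priors (Theorem 3.8).
3. We prove the same for squared exponential and finite-rank priors, where with positive probability Thompson sampling serves exactly one client (Theorem 3.9).

## 2 Preliminaries

The arm space is the torus $\mathcal X=(\mathbb R/2\pi\mathbb Z)^D$, with Euclidean distance $|x-y|$ and open balls $B(x,r)$. The norm $\|f\|_{C^2}$ is the largest of the suprema of $|f|$, $|\nabla f|$ and $\|\nabla^2f\|_{\rm op}$. We write
$$\psi(x)=\sum_{i=1}^D(1-\cos x_i)\asymp|x|^2 .$$
Positive constants $c,C$ may change between lines. They depend only on $D$, $M$, $\alpha$ and the kernel. The horizon $T$ is sufficiently large throughout.

### 2.1 Problem Formulation

**Clients and local models.** There are $M\ge2$ clients, with local objectives $\boldsymbol\mu=(\mu_1,\dots,\mu_M)$. In round $t$, client $m$ plays $x_{m,t}$ and observes $\mu_m(x_{m,t})$ plus independent $N(0,1)$ noise.

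**The personalised model.** For a fixed $\alpha\in(0,1)$, client $m$ wishes to maximise
$$\mu'_m=\alpha\mu_m+b\sum_{n=1}^M\mu_n,\qquad b=\frac{1-\alpha}{M}.$$

**Policies.** A policy may randomise and may use the pooled history $\mathcal F_t$ of all clients. We write $\mathbb P_t=\mathbb P(\cdot\mid\mathcal F_t)$.

### 2.2 Performance Measure

Let $x_m^*$ maximise $\mu'_m$, and put $\Delta_m(x)=\mu'_m(x_m^*)-\mu'_m(x)$. The individual and total regrets are
$$R_m(T)=\sum_{t\le T}\Delta_m(x_{m,t}),\qquad R(T)=\sum_mR_m(T).$$
The Bayes regret $\mathbb E R(T)$ averages over the objectives, the noise and the policy.

### 2.3 Hierarchical Partitioning of Search Space

The nodes at depth $h$ are the $2^{hD}$ closed dyadic cubes of side $2\pi2^{-h}$. Pulling a node means playing its centre.

### 2.4 Assumptions

**Assumption 2.1 (Smooth Prior).** The local objectives are independent centred Gaussian processes with covariance
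$$k(x-y)=\sum_{j\in\mathbb Z^D}q(|j|)\cos(j\cdot(x-y)).$$
The function $q\ge0$ is non-increasing and $q(2)>0$. For some $\gamma>0$, the function $r^{D+4+\gamma}q(r)$ is non-increasing for large $r$.

**Remark 2.2.** The periodised squared exponential kernel and the periodised Matérn kernels with $\nu>2$ satisfy this assumption. The Gaussian prior and noise replace the bounded objectives and noise of Arabzadeh et al.

**Definition 2.3 (Critical Frequency).** Put $\tau(\Lambda)^2=\sum_{|j|>\Lambda}|j|^2q(|j|)$. Then $\Lambda_T$ is the least positive integer $\Lambda$ with $\tau(\Lambda)^2\le\Lambda/\sqrt T$.

We use a gradient accuracy $\omega=(\Lambda_T/\sqrt T)^{1/2}$ and a value accuracy $\varepsilon=\omega/\Lambda_T$. Since $\tau(\Lambda)^2\le C\Lambda^{-2-\gamma}$, we have
$$\varepsilon^{-2}=T\omega^2=\Lambda_T\sqrt T,\qquad \tau(\Lambda_T)\le\omega,\qquad\Lambda_T\le CT^{1/(6+2\gamma)}.\tag{1}$$
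In particular, $\omega\to0$.

## 3 Algorithm and Analysis

### 3.1 The PF-XAB+ Algorithm

The algorithm begins with phased elimination in the manner of PF-XAB, stopped at a coarse depth. It then estimates gradients on the surviving nodes by sampling around them, including at points already eliminated.

Let $\beta=\log T$. Choose $N=2^{h_0}$ with $4\Lambda_T\le N<8\Lambda_T$, and put $H=h_0+\lceil\log_2\beta\rceil$. Let $\Gamma$ be the set of centres at depth $h_0$.

> **Algorithm 1: PF-XAB+**
>
> 1. **Elimination.** Activate all nodes at depth 1. For $h=1,\dots,H$, every client pulls every active node $16^h$ times and reports its sample means. The server mixes these to estimate each $\mu'_m$. It retains a node if, for some $m$, the node's estimate is within $7D\beta4^{-h}$ of the largest estimate of $\mu'_m$ at this depth. The children of retained nodes form the next active set.
> 2. **Refinement.** Let $U$ be the union of the depth-$h_0$ ancestors of the nodes retained at depth $H$, and let $\mathcal Z\subseteq\Gamma$ be their centres. For each $z\in\mathcal Z$ and $v\in\Gamma$, every client plays $v$ exactly $\lfloor w_{zv}\varepsilon^{-2}\rfloor$ times, where $w_{zv}=(1+N|z-v|)^{-D-1}$. The clients report their sample means.
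> 3. **Exploitation.** In all remaining rounds, client $m$ plays a maximiser $\hat x_m$ over $U$ of the posterior mean of $\mu'_m$.

There are $H+1=O(\log T)$ communication rounds. In the analysis we let the first two stages finish even if they pass the horizon, which can only increase the regret.

### 3.2 Theoretical Analysis

We recall three groups of standard facts (Bogachev, 1998; Adler and Taylor, 2007).

**(G1)** Consider a centred Gaussian process on a ball of fixed radius, with bounded variance and a Hölder canonical metric. By the Dudley and Borell–TIS inequalities, its supremum norm exceeds $u$ with probability at most $Ce^{-cu^2}$. In particular, $L=\max_m\|\mu_m\|_{C^2}$ has such a tail. Each $x_m^*$ is almost surely unique (Kim and Pollard, 1990, Lemma 2.6), and so is uniformly distributed by stationarity.

**(G2)** The Cameron–Martin space $\mathcal H$ has norm $\|g\|_{\mathcal H}^2=\sum_j|\hat g_j|^2/q(|j|)$, and $\|g\|_{C^2}\le C\|g\|_{\mathcal H}$. Every $C^2$-ball centred in $\mathcal H$ has positive prior probability. For $g\in\mathcal H$ there is a Gaussian functional $W_g$ of $\mu_n$, linear in $g$, such that for all measurable $\Phi\ge0$,
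$$\mathbb E\,\Phi(\mu_n)=\mathbb E\big[\Phi(\mu_n+g)\exp(-W_g-\|g\|_{\mathcal H}^2/2)\big].\tag{2}$$

**(G3)** Under any policy, the $\mu_n$ are independent Gaussian processes given $\mathcal F_t$. For a continuous linear functional $\lambda$ on $C^2$, the posterior standard deviation of $\lambda(\mu_n)$ is
$$\sup\{\lambda(g):\|g\|_{n,t}\le1\},\qquad\text{where }\ \|g\|_{n,t}^2=\|g\|_{\mathcal H}^2+\sum_{s\le t}g(x_{n,s})^2.\tag{3}$$
We write $\sigma^a_{n,t}(x)$ for the posterior standard deviation of the partial derivative $\partial^a\mu_n(x)$.

The lemmas below are proved in Appendix A. The first two supply the hard instances.

**Lemma 3.1 (Regular Instances).** *There are constants $\delta,\kappa>0$, balls $V_m\subset\mathcal X$ with centres $u_m$ and mutual distances at least $2\kappa$, and concentric $C^2$-balls of instances $\mathcal G_0\subset\mathcal G$ of radii $\delta$ and $2\delta$, such that $\mathbb P(\mathcal G_0)>0$. On $\mathcal G$,*
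$$L\le C,\qquad x_m^*\in V_m,\qquad\Delta_m(x)\ge\kappa|x-x_m^*|^2\quad\text{for all }m,x.$$

**Lemma 3.2 (Hidden Perturbations).** *There is a constant $c_1>0$ such that, whenever $|z-y|\ge\kappa$, some $g=g_{z,y}$ satisfies*
$$\|g\|_{\mathcal H}\le C,\qquad\|\nabla g\|_\infty\le C\omega,\qquad|g(x)|\le C\varepsilon|x-y|\ \text{ for all }x,$$
*and $|\nabla g(x)|\ge c\omega$ whenever $|x-z|\le c_1\omega$.*

The next two control the cost and the accuracy of Algorithm 1.

**Lemma 3.3 (Few Near-Optimal Nodes).** *For all $m$, $z$ and $s>0$,*
$$\mathbb E\big[L\,\mathbf 1\{\Delta_m(x)\le s^2\text{ for some }x\text{ with }|x-z|\le s\}\big]\le Cs^D.$$

**Lemma 3.4 (Accuracy after Refinement).** *Let $\mathcal F$ be the history after refinement, and put $e=\mu'_m-\mathbb E[\mu'_m\mid\mathcal F]$ and*
$$G=\sup_{x\in U\setminus\{\hat x_m\}}\frac{|e(x)-e(\hat x_m)|}{|x-\hat x_m|}.$$
*Then $\mathbb P(G>u\omega\mid\mathcal F)\le Ce^{-cu^2}$ for all $u\ge0$.*

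**Theorem 3.5 (Optimal Bayes Regret).** *Under Assumption 2.1, every policy satisfies $\mathbb ER(T)\ge c\Lambda_T\sqrt T$, and PF-XAB+ satisfies $\mathbb ER(T)\le C\Lambda_T\sqrt T$.*

*Proof of the lower bound.* We perturb the objective of client 2 so that the optimum of client 1 moves. The location of the perturbation depends on the instance. We choose its sign so that the perturbed instance is still likely under the prior.

Write $\mathcal R(\boldsymbol\mu)=\mathbb E[R(T)\mid\boldsymbol\mu]$. Partition $\mathcal X$ into equal cubes $Q_z$, indexed by their centres, with diameter of order $\omega$ and at most $c_1\omega$. For centres with $|z-y|\ge\kappa$ and a sign $s=\pm1$, define
$$A_{z,y,s}=\{\boldsymbol\mu\in\mathcal G_0,\ x_1^*\in Q_z,\ x_2^*\in Q_y,\ sW_{g_{z,y}}(\mu_2)\le0\}.$$
These events cover $\mathcal G_0$. On $A_{z,y,s}$, let $\tilde{\boldsymbol\mu}$ be obtained by adding $s\theta g_{z,y}$ to $\mu_2$. The constant $\theta>0$ is small enough that $\tilde{\boldsymbol\mu}\in\mathcal G$ and $\|\theta g_{z,y}\|_{\mathcal H}\le1$. Tildes will denote quantities of this instance.

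For each $m$, quadratic growth and the optimality of $\tilde x_m^*$ give
$$\kappa|\tilde x_m^*-x_m^*|^2\le\Delta_m(\tilde x_m^*)\le C\omega|\tilde x_m^*-x_m^*|.$$
So each optimum moves by at most $C\omega$. In the other direction, $|\nabla\tilde\mu_1'(x_1^*)|=b\theta|\nabla g_{z,y}(x_1^*)|\ge c\theta\omega$. Hessians are bounded on $\mathcal G$, so $|\tilde x_1^*-x_1^*|\ge c\theta\omega$. Hence
$$\Delta_1(x)+\tilde\Delta_1(x)\ge c\theta^2\omega^2\quad\text{for all }x.\tag{4}$$

Since $|x-y|^2\le C(\Delta_2(x)+\omega^2)$, the Kullback–Leibler divergence between the laws of the history under $\boldsymbol\mu$ and $\tilde{\boldsymbol\mu}$ is
$$\frac{\theta^2}2\,\mathbb E\Big[\sum_{t\le T}g_{z,y}(x_{2,t})^2\,\Big|\,\boldsymbol\mu\Big]\le C\theta^2\varepsilon^2\big(\mathcal R(\boldsymbol\mu)+T\omega^2\big).$$
If $\mathcal R(\boldsymbol\mu)\le T\omega^2$, this is at most $C\theta^2$ by (1). Fix $\theta$ so that it is at most $1/2$. By Pinsker's inequality the two laws then share mass at least $1/2$. Summing (4) over rounds and integrating against the shared mass gives
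$$\mathcal R(\boldsymbol\mu)+\mathcal R(\tilde{\boldsymbol\mu})\ge cT\omega^2.\tag{5}$$
If $\mathcal R(\boldsymbol\mu)>T\omega^2$, then (5) is immediate.

By the choice of sign, the exponential factor in (2) is at least $e^{-1/2}$ on $A_{z,y,s}$. Therefore
$$\mathbb E[\mathbf 1_{A_{z,y,s}}\mathcal R(\tilde{\boldsymbol\mu})]\le e^{1/2}\,\mathbb E\big[\mathcal R(\boldsymbol\mu)\mathbf 1\{|x_1^*-z|\le C\omega,\ |x_2^*-y|\le C\omega\}\big].$$
Each instance satisfies the last condition for a bounded number of triples $(z,y,s)$. Integrating (5) over each $A_{z,y,s}$ and summing yields $cT\omega^2\,\mathbb P(\mathcal G_0)\le C\,\mathbb ER(T)$. By (1), this is the claim. ∎

*Proof of the upper bound.* Let $E$ be the event that $L\le\beta$ and that every sample mean at every elimination depth $h$ has error at most $\beta4^{-h}$. Then $\mathbb P(E^c)\le T^Ce^{-c\log^2T}$. The first two stages last at most $T^C$ rounds, each costing at most $2ML$. By Cauchy–Schwarz, their expected cost on $E^c$ is $o(1)$.

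*Exploration.* On $E$, a depth-$h$ node containing $x_m^*$ has a centre with gap at most $\frac12L\pi^2D4^{-h}\le5D\beta4^{-h}$. By induction it is retained, so $x_m^*\in U$. It also follows that every retained centre has gap at most $14D\beta4^{-h}$ for some client.

If $n_h$ nodes are retained at depth $h$, Lemma 3.3 therefore gives $\mathbb E[Ln_h\mathbf 1_E]\le C\beta^{D/2}$. By (1), elimination costs at most
$$C\beta^{D/2}16^H\le C\beta^{4+D/2}\Lambda_T^4=o(\Lambda_T\sqrt T).$$
Since $\beta4^{-H}\le N^{-2}$, Lemma 3.3 with $s=4\sqrt D/N$ gives $\mathbb E[L|\mathcal Z|\mathbf 1_E]\le C$. Also $\sum_vw_{zv}\le C$. Thus refinement costs at most $C\varepsilon^{-2}=C\Lambda_T\sqrt T$.

*Exploitation.* Fix $m$. Write $F=\mu'_m$, $\hat F=\mathbb E[F\mid\mathcal F]$, $\hat x=\hat x_m$ and
$$\varrho=\mathbb E\Delta_m(\hat x)=\mathbb E\max F-\mathbb E\hat F(\hat x)<\infty.$$
It remains to show that $\varrho\le C\omega^2$. For $s\ge0$ define
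$$S(s)=\max_{x\in U}\{\hat F(x)-\hat F(\hat x)+s|x-\hat x|\}.$$
This function is $\mathcal F$-measurable, convex and non-decreasing, with $S(0)=0$. When $x_m^*\in U$ we have $\Delta_m(\hat x)\le S(G)$. Hence $\varrho\le\mathbb ES(G)+o(1/T)$.

Let $\phi_1,\dots,\phi_{2D}$ be the functions $\cos x_i$ and $\sin x_i$, scaled by a constant so that $\max_i|\phi_i(x)-\phi_i(y)|\ge|x-y|$. Then $S(s)$ is at most the largest of the non-negative numbers $\max_U(\hat F\pm s\phi_i)-(\hat F\pm s\phi_i)(\hat x)$. Summing these numbers gives
$$S(s)\le\sum_{i=1}^{2D}\Big[\max_U(\hat F+s\phi_i)+\max_U(\hat F-s\phi_i)-2\hat F(\hat x)\Big].$$

Put $\Psi_i(s)=\mathbb E\max_{\mathcal X}(F+s\phi_i)$. The coefficient of $\phi_i$ in $F$ is a non-degenerate Gaussian independent of the other Fourier coefficients. So $\Psi_i$ is a Gaussian smoothing of a Lipschitz function, and $|\Psi_i''|\le C$. Conditional Jensen's inequality now gives
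$$\mathbb ES(s)\le\sum_i\big[\Psi_i(s)+\Psi_i(-s)-2\Psi_i(0)\big]+4D\varrho\le Cs^2+4D\varrho.$$

For $K\ge1$, convexity gives $S(s)\le S(Ks)/K$. Conditioning on $\mathcal F$ and applying Lemma 3.4,
$$\mathbb ES(G)\le\sum_{l\ge1}Ce^{-c(l-1)^2}\,\frac{\mathbb ES(Kl\omega)}K\le CK\omega^2+\frac{C\varrho}K .$$
A large constant $K$ makes the last term at most $\varrho/2$. Hence $\varrho\le C\omega^2$, and exploitation costs at most $CT\omega^2=C\Lambda_T\sqrt T$. ∎

By (1), the optimal regret is polynomially smaller than $T^{2/3}$ for every prior satisfying Assumption 2.1. It is $O(\sqrt T)$ exactly when $\Lambda_T$ is bounded, that is, when the kernel has finite rank.

### 3.3 Analysis of Thompson Sampling

In round $t+1$ of Thompson sampling, each client independently draws an instance $\tilde{\boldsymbol\mu}$ from $\mathbb P_t$ and maximises its own personalised objective in that instance. Given $\mathcal F_t$, the action $x_{m,t+1}$ is thus independent of $\boldsymbol\mu$ and has the same law as $x_m^*$.

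For any policy and any event $A$ determined by the instance,
$$\mathbb P\big(A\text{ holds and }\mathbb P_t(A)\ge\mathbb P(A)/2\text{ for all }t\big)\ge\mathbb P(A)/2.\tag{6}$$
To see this, stop when $\mathbb P_t(A)$ first falls below $\mathbb P(A)/2$. The probability that this happens and $A$ holds is at most $\mathbb P(A)/2$.

The next two lemmas also hold under any policy.

**Lemma 3.6 (High Probability Event).** *Let $t,\beta\ge1$, and let $\tilde{\boldsymbol\mu}$ be a fresh draw from $\mathbb P_t$. With probability at least $1-Ct^De^{-c\beta^2}$,*
$$|\partial^a(\tilde\mu_n-\mu_n)(x)|\le\beta\big(\sigma^a_{n,t}(x)+1/t\big)\quad\text{for all }n,\ x\text{ and }|a|\le1.$$

**Lemma 3.7 (Spread of the Posterior Optimum).** *Fix a history $\mathcal F_t$, clients $m\ne n$ and an open set $V$ with $\mathbb P_t(\mathcal G,\ x_m^*\in V)\ge p$. Suppose that for every $z\in V$ and unit vector $v$ there is $g$ with $v\cdot\nabla g(z)\ge1$ and $\|g\|_{n,t}\le J$. Then $\mathbb P_t(x_m^*\notin S)\ge p/2$ for every Borel set $S$ of volume at most $cpJ^{-D}$.*

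For Matérn priors, some client stops visiting another's optimum after polylogarithmically many visits, and its samples elsewhere cannot make up for this.

**Theorem 3.8 (Nearly Linear Regret).** *Suppose that Assumption 2.1 holds and $q(r)\ge c(1+r)^{-C}$. Then Thompson sampling has $\mathbb ER(T)\ge T/(\log T)^{C'}$ for a constant $C'$.*

*Proof.* Put $\beta=\log T$ and $\rho=\beta^{-2}$. Covering each $V_m$ by small balls, we find points $z_m\in V_m$ such that
$$A=\{\boldsymbol\mu\in\mathcal G,\ |x_m^*-z_m|<\rho/2\text{ for all }m\}$$
has probability $2p\ge c\rho^{DM}$. Let $B_m=B(z_m,\rho)$, and let $T_{n,m}(t)$ count the plays of client $n$ in $B_m$ up to round $t$. Set $k_0=\lceil\beta^4\rceil$ and $t_0=\lceil4\beta^4/p^2\rceil\le\beta^C$.

With probability at least $p/2$, all of the following hold:

- The event in (6) holds for $A$.
- The bound of Lemma 3.6 holds for every client's draw at all times $1\le t<T$.
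- $T_{m,m}(t_0)\ge k_0$ for every $m$.

For the third item, client $m$ plays in $B_m$ with conditional probability at least $p$ while $\mathbb P_t(A)\ge p$. Azuma's inequality then gives $T_{m,m}(t_0)\ge pt_0-\beta\sqrt{t_0}\ge k_0$ on the first event, outside a set of probability $Ce^{-c\beta^2}$.

Assume these three events. Let $t_1$ be the first time at which all $M^2$ counts are at least $k_0$. If $t\ge t_1$ and $\|g\|_{n,t}\le1$, then $|g|\le k_0^{-1/2}$ somewhere in each $B_m$, and $g$ is $C$-Lipschitz. By (3), $\sigma^0_{n,t}\le C\beta^{-2}$ on every $B_m$.

From then on, every sampled objective is within $C/\beta$ of the truth on these balls. For $n\ne m$ we have $x_n^*\in B_n$ and $\Delta_n\ge c$ on $B_m$. So client $n$ does not play in $B_m$ in rounds $t_1+1,\dots,T$.

It follows that $\min_{n\ne m}T_{n,m}(T)\le t_0$:

- If $t_1\le t_0$, all counts with $n\neq m$ stop growing by round $t_0$.
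- If $t_0<t_1\le T$, a count that reaches $k_0$ at time $t_1$ has $n\ne m$, and it stays at $k_0$.
- If $t_1>T$, some count with $n\ne m$ remains below $k_0$.

Thus, for each $t<T$, the $\mathcal F_t$-measurable event
$$E_t=\Big\{\mathbb P_t(A)\ge p,\ \min_{n\ne m}T_{n,m}(t)\le t_0\Big\}$$
has probability at least $p/2$.

On $E_t$, take a minimising pair $(n,m)$. Let $\chi$ be a smooth cutoff supported in the open unit ball and equal to one on the ball of radius $1/2$. For a unit vector $v$, put
$$g(x)=\chi\big((x-z_m)/\rho\big)\,v\cdot(x-z_m).$$
The lower bound on $q$ bounds $\|g\|_{\mathcal H}$ by a Sobolev norm of fixed order. Hence $\|g\|_{n,t}^2\le C\rho^{-C}+Ct_0\le\beta^C$, and Lemma 3.7 applies with $V=B(z_m,\rho/2)$ and $J=\beta^C$.

Given $\mathcal F_t$ and $\boldsymbol\mu$, the action $x_{m,t+1}$ therefore misses $B(x_m^*,cp^{1/D}/J)$ with probability at least $p/2$. On $E_t$, the event $A$ has posterior probability at least $p$, and on $A$ such a miss costs at least $cp^{2/D}/J^2$. Every round has expected regret at least $cp^{3+2/D}/J^2\ge\beta^{-C'}$. ∎

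For analytic priors this argument is unavailable, because samples on any open set carry information about the whole function. A feedback loop takes its place. A client that has settled near its optimum reveals little, so the others stay uncertain and keep moving. Their movement reveals their objectives, which lets the first client remain settled.

We use the Turán–Remez inequality (Nazarov, 1993; Fontes-Merz, 2006). If $f$ is a trigonometric polynomial of degree at most $\Lambda$ in each variable and $S\subseteq\mathcal X$ has positive volume, then
$$\|f\|_\infty\le\big(C/\mathrm{vol}(S)\big)^{2D\Lambda}\sup_S|f|.\tag{7}$$

**Theorem 3.9 (One Client Is Served).** *Suppose that Assumption 2.1 holds, $q(3)>0$ and $q(r)\le Ce^{-cr^2}$. Under Thompson sampling, with positive probability, for all large $T$,*
$$R_1(T)\le\sqrt T(\log T)^{D+4}\qquad\text{and}\qquad R_m(T)\ge\frac T{(\log T)^{D+9}}\quad\text{for every }m\ne1.$$
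*By symmetry, the same holds with any client in place of client 1. In particular, $\mathbb ER(T)\ge cT/(\log T)^{D+9}$ for all large $T$.*

*Proof.* **A forced start.** Let $t_0$ be a large constant. Constants and $o(1)$ terms in $t$ below do not depend on it. Modify the first $t_0$ rounds so that client 1 plays uniformly on $B(u_1,1/t_0)$ and the others play uniformly on $\mathcal X$, all independently. Use Thompson sampling afterwards.

Every posterior is equivalent to the prior, under which $x_m^*$ is uniform. So the joint action law of Thompson sampling is equivalent to Lebesgue measure after every history. The law of the instance and trajectory under the modified policy is therefore absolutely continuous with respect to their law under Thompson sampling. It suffices to prove positive probability for the modified policy.

Put $p=\mathbb P(\mathcal G)/2$ and $\beta_t=\log t$, and define
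$$I_t=\min_{y\in\overline V_1}\sum_{t_0<s\le t}\psi(x_{1,s}-y)^2,\qquad\zeta=\inf\{t\ge t_0:\ I_t>\beta_t^{D+8}\text{ or }\mathbb P_t(\mathcal G)<p\}.$$
We show that the stopping time $\zeta$ is infinite with positive probability.

**The other clients keep moving.** Let $t_0\le t<\zeta$, and let $y$ attain $I_t$. For $m\ne1$, $z\in V_m$ and a unit vector $v$, put
$$g(x)=\psi(x-u_1)\,\psi(x-y)\sum_iv_i\sin(x_i-z_i).$$
Its frequencies have norm at most 3, and $v\cdot\nabla g(z)=\psi(z-u_1)\psi(z-y)\ge c$. The first factor makes the forced rounds contribute at most $C$ to $\|g\|_{1,t}^2$. So $\|g\|_{1,t}^2\le C(1+I_t)$, and Lemma 3.7 gives the following property.

$(\ast)$ Let $t\ge t_0$, $s\le\min(t,\zeta)$ and $m\ne1$. Given $\mathcal F_{s-1}$ and $\boldsymbol\mu$, the action $x_{m,s}$ misses any specified set of volume at most $c\beta_t^{-D(D+8)/2}$ with probability at least $p/2$.

For $s\le t_0$, this holds because the action is uniform.

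**Their objectives are learned.** For $t\ge t_0$, choose $\Lambda=\lceil C\sqrt{\beta_t}\rceil$ so that $\tau(\Lambda)\le1/t$. Let $\varphi(x)$ be the vector of real Fourier basis functions with $|j|\le\Lambda$, orthonormal for the uniform distribution. Its length is at most $C\beta_t^{D/2}$.

By (7), a polynomial $f$ in their span satisfies $|f|\ge\beta_t^{-C\Lambda}\|f\|_\infty$ outside a set of the volume allowed in $(\ast)$. Since $\beta_t^{-C\Lambda}=t^{-o(1)}$,
$$\mathbb E[\varphi(x_{m,s})\varphi(x_{m,s})^\top\mid\mathcal F_{s-1}]\succeq t^{-o(1)}\,\mathrm{Id}\qquad(s\le t\le\zeta,\ m\ne1).$$

Let $E_1$ be the event that, for all $t\ge t_0$ and $m\ne1$, each entry of $\sum_{s\le t}\varphi(x_{m,s})\varphi(x_{m,s})^\top$ is within $\beta_t\sqrt t$ of the sum of its conditional expectations. By Azuma's inequality, $\mathbb P(E_1)\to1$ as $t_0\to\infty$. On $E_1$, this matrix is at least $t^{1-o(1)}\mathrm{Id}$ for $t_0\le t\le\zeta$.

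Now let $\|g\|_{m,t}\le1$. The part of $g$ above frequency $\Lambda$ has values and gradient at most $1/t$. The squares of the remaining part therefore sum to at most 4 over the sample points, so its coefficient vector has norm at most $t^{-1/2+o(1)}$. For large $t_0$, (3) gives, on $E_1$,
$$\sigma^a_{m,t}(x)\le t^{-1/3}\qquad(|a|=1,\ m\ne1,\ x\in\mathcal X,\ t_0\le t\le\zeta).\tag{8}$$

**Client 1 stays settled.** Write $\sigma_t=\sigma^0_{1,t}$, and let $\mathbf K$ be the prior covariance matrix of the first $t$ plays of client 1. As in Srinivas et al. (2010),
$$\sum_{s<t}\sigma_s(x_{1,s+1})^2\le C\log\det(\mathrm{Id}+\mathbf K)\le C\beta_t^{1+D/2}.\tag{9}$$
The last step holds because the frequencies up to $\Lambda$ contribute a matrix of rank at most $C\beta_t^{D/2}$ and norm at most $Ct$, while the others contribute trace at most 1.

For $s\ge t_0$ we have $\mathbb E\sigma_s(x_1^*)^2=\mathbb E\sigma_s(x_{1,s+1})^2$. Apply Markov's inequality and (9) at the times $2^it_0$. This shows that
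$$E_2=\Big\{\sum_{t_0\le s<t}\sigma_s(x_1^*)^2\le\beta_t^{D+3}\text{ for all }t\ge t_0\Big\}$$
fails with probability at most $C\sum_{i\ge0}(i+\log t_0)^{-2}$, which tends to zero.

Let $E_3$ be the event that the bound of Lemma 3.6 holds for the draws of client 1, with $\beta=\beta_t$, at all $t\ge t_0$. Its probability also tends to one. For large $t_0$, the intersection of $E_1$, $E_2$, $E_3$ and the event in (6) for $\mathcal G$ has probability at least $p/2$. We work on this intersection.

Let $t_0\le t<\zeta$, and let $x=x_{1,t+1}$ maximise the sampled objective $\tilde\mu_1'$. By $E_3$ and (8),
$$\begin{aligned}\Delta_1(x)&\le(\tilde\mu_1'-\mu_1')(x)-(\tilde\mu_1'-\mu_1')(x_1^*)\\&\le\beta_t\big(\sigma_t(x)+\sigma_t(x_1^*)+2/t\big)+C\beta_tt^{-1/3}|x-x_1^*|.\end{aligned}$$
Since $\kappa|x-x_1^*|^2\le\Delta_1(x)$, this implies
$$\Delta_1(x)\le C\beta_t^2\big(\sigma_t(x)+\sigma_t(x_1^*)+t^{-2/3}\big).$$
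Squaring and summing, with (9) and $E_2$, gives
$$\sum_{t_0<s\le t}\Delta_1(x_{1,s})^2\le C\beta_t^{D+7}\qquad(t_0\le t\le\zeta).\tag{10}$$
Take $y=x_1^*$ in the definition of $I_t$. As $\psi(x-x_1^*)\le C\Delta_1(x)$, we obtain $I_t\le C\beta_t^{D+7}\le\beta_t^{D+8}$ for $t_0\le t\le\zeta$, once $t_0$ is large. Also $\mathbb P_t(\mathcal G)\ge p$ throughout. Neither stopping condition can occur, so $\zeta=\infty$.

**The regrets.** Cauchy–Schwarz and (10) give $R_1(T)\le Ct_0+C\sqrt T\beta_T^{(D+7)/2}$.

For $m\ne1$, apply $(\ast)$ to the ball of radius $c\beta_t^{-(D+8)/2}$ about $x_m^*$. By the strong law for bounded martingale differences, almost surely on our event, the rounds $t$ in which $x_{m,t}$ misses this ball have lower density at least $p/2$. Each such round up to $T$ costs at least $c\beta_T^{-(D+8)}$. Both bounds follow.

Finally, for some deterministic $T_0$ the bounds hold for all $T\ge T_0$ with positive probability. This gives the bound in expectation. ∎

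## 4 Examples

The table evaluates the theorems for four families of priors, with a length parameter $\ell>0$.

| Prior | $q(r)$, up to a factor | $\Lambda_T$ | Optimal Bayes regret | Thompson sampling |
|---|---|---|---|---|
| Matérn, $\nu>2$ | $(1+\ell^2r^2)^{-\nu-D/2}$ | $\Theta(T^{1/(4\nu-2)})$ | $\Theta(T^{\nu/(2\nu-1)})$ | $\ge T/\mathrm{polylog}\,T$ |
| Poisson kernel | $e^{-\ell r}$ | $\Theta(\log T)$ | $\Theta(\sqrt T\log T)$ | not covered |
| Squared exponential | $e^{-\ell^2r^2/2}$ | $\Theta(\sqrt{\log T})$ | $\Theta(\sqrt{T\log T})$ | $\ge T/\mathrm{polylog}\,T$ |
| Finite rank, $q(3)>0$ | zero for large $r$ | $\Theta(1)$ | $\Theta(\sqrt T)$ | $\ge T/\mathrm{polylog}\,T$ |

The first row uses $\tau(\Lambda)^2\asymp\Lambda^{2-2\nu}$. In the next two rows, $-\log\tau(\Lambda)$ has order $\Lambda$ and $\Lambda^2$ respectively.

The Matérn-$5/2$ prior has optimal regret $\Theta(T^{5/8})$. As $\nu$ decreases to 2, the exponent rises to $2/3$, the exponent of Arabzadeh et al. at $d'=0$.

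The last row includes two clients on a circle whose objectives are random trigonometric polynomials of degree three. With only fourteen unknown coefficients, Thompson sampling is already worse than the optimal policy by a factor of $\sqrt T/\mathrm{polylog}\,T$.

## 5 Conclusion

Smooth priors allow a polynomial improvement on the $T^{2/3}$ rate, and the critical frequency determines the best possible regret up to constants. The optimal algorithm given here keeps the central feature of PF-XAB, which is that clients sample on one another's behalf. Thompson sampling drops that feature and has nearly linear regret even when all data are shared.

Our constants depend on $M$ and $\alpha$, and we have not treated domains with boundary or Matérn priors with $\nu\le2$. Theorem 3.9 establishes a single served client with positive probability. Whether this outcome has probability one remains open.

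## Appendix A: Supplementary Proofs

### A.1 Proof of Lemma 3.1

Choose distinct points $u_1,\dots,u_M$. Since $\alpha>0$, the map from local to personalised objectives is invertible. So some instance in $\mathcal H^M$ has personalised objectives $-\psi(\cdot-u_m)$. Centre $\mathcal G_0$ and $\mathcal G$ at this instance. Then $\mathbb P(\mathcal G_0)>0$ by (G2).

Choose balls $V_m$ about $u_m$, with disjoint closures, on which $\nabla^2\psi(\cdot-u_m)\succeq\frac34\mathrm{Id}$. For small $\delta$, every instance in $\mathcal G$ has $\nabla^2\mu'_m\preceq-\frac12\mathrm{Id}$ on $V_m$ and $\mu'_m\le\mu'_m(u_m)-c$ outside $V_m$. The claims follow for a small enough $\kappa$. ∎

### A.2 Proof of Lemma 3.2

Write $\Lambda=\Lambda_T$, $\Lambda_0=10\sqrt D$, $\mathcal J=\{j:|j|\ge\Lambda/\Lambda_0\}$ and
$$\Sigma=\sum_{j\in\mathcal J}|j|^2q(|j|+1).$$
We first show that $\Sigma\ge c\omega^2$. If $\Lambda\le\Lambda_0$, then $\Sigma\ge q(2)$, which suffices.

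Otherwise, minimality of $\Lambda$ gives $\tau(\Lambda-1)^2\ge\omega^2/2$. For $|j|>\Lambda-1$, let $j'$ be a lattice point nearest to $j-(1+\sqrt D/2)j/|j|$. Then
$$|j|/2\le|j'|\le|j|-1,\qquad|j-j'|\le2\sqrt D,\qquad j'\in\mathcal J.$$
The map $j\mapsto j'$ has bounded multiplicity, and $q(|j'|+1)\ge q(|j|)$. Thus $\Sigma\ge c\,\tau(\Lambda-1)^2\ge c\omega^2$.

Define
$$f(x)=\frac\omega\Sigma\sum_{j\in\mathcal J}q(|j|+1)\,j_1\sin(j\cdot x),\qquad g(x)=\psi(x-y)f(x-z).$$
We have $f(0)=0$, $\|f\|_\infty\le\Lambda_0\varepsilon$ and $\|\nabla f\|_\infty\le\omega$. By symmetry of the coordinates, $\partial_1f(0)=\omega/D$. These facts give the bounds on $|g|$ and $\|\nabla g\|_\infty$, as well as $|\nabla g(z)|\ge c\omega$.

Multiplication by $\psi(\cdot-y)$ moves each frequency by at most one. Since $q$ is non-increasing,
$$\|g\|_{\mathcal H}^2\le C\sum_{j:\hat f_j\ne0}\frac{|\hat f_j|^2}{q(|j|+1)}\le\frac{C\omega^2}\Sigma\le C.$$
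Hence $\|g\|_{C^2}\le C$, and the gradient bound at $z$ extends to a ball of radius $c_1\omega$. ∎

### A.3 Proof of Lemma 3.3

A gradient step of size $1/L$ shows that $|\nabla\mu'_m(x)|^2\le2L\Delta_m(x)$. On the event in the lemma, the vector $Z=\nabla\mu'_m(z)$ therefore satisfies $|Z|\le2(1+L)s$. Since $q(1)>0$, this vector has a bounded density.

Let $L^\perp$ be the largest $C^2$ norm of a component of $\boldsymbol\mu-\mathbb E[\boldsymbol\mu\mid Z]$. It is independent of $Z$, and $|L-L^\perp|\le C_1|Z|$ for a constant $C_1$. In particular, all its moments are finite.

If $4C_1s\le1$, the event implies $|Z|\le4(1+L^\perp)s$ and $L\le2(1+L^\perp)$. The expectation is then at most $Cs^D\,\mathbb E(1+L^\perp)^{D+1}$. For larger $s$, use $\mathbb EL\le C$. ∎

### A.4 Proof of Lemma 3.4

Write $\Lambda=\Lambda_T$. We first note that
$$\sum_{|j|>\Lambda}|j|^4q(|j|)\le C\Lambda^2\tau(\Lambda)^2.\tag{11}$$
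The terms with $|j|\le2\Lambda$ clearly obey this bound. For large $\Lambda$, Assumption 2.1 bounds the remaining terms by $Cq(2\Lambda)\Lambda^{D+4}$, while monotonicity gives $\tau(\Lambda)^2\ge cq(2\Lambda)\Lambda^{D+2}$. For each of the finitely many smaller $\Lambda$, either both sides vanish or their ratio is finite.

Let $t$ be the last round of refinement, let $z\in\mathcal Z$, and suppose that $\|g\|_{n,t}\le1$. Split $g=g_{\rm lo}+g_{\rm hi}$ into frequencies $|j|\le\Lambda$ and $|j|>\Lambda$. By Cauchy–Schwarz, (1) and (11),
$$\|\partial^ag_{\rm hi}\|_\infty\le C\varepsilon\Lambda^{|a|}\qquad(|a|\le2).$$
For $v\in\Gamma$, the refinement samples give
$$w_{zv}\varepsilon^{-2}g(v)^2\le\big(\lfloor w_{zv}\varepsilon^{-2}\rfloor+1\big)g(v)^2\le C.$$
Therefore $|g_{\rm lo}(v)|\le C\varepsilon w_{zv}^{-1/2}$.

Let $\chi$ be smooth and even, equal to one on $|\xi|\le1/4$ and supported in $|\xi|<1/2$. Put $\mathcal K(x)=N^{-D}\sum_j\chi(j/N)e^{\mathrm ij\cdot x}$. Since $\Lambda\le N/4$, discrete Fourier orthogonality gives
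$$g_{\rm lo}(x)=\sum_{v\in\Gamma}g_{\rm lo}(v)\,\mathcal K(x-v).$$
Poisson summation gives $|\partial^a\mathcal K(x)|\le CN^{|a|}(1+N|x|)^{-2D-2}$ for $|a|\le2$. On the ball $B_z=B(z,5\sqrt D/N)$, it follows that
$$|\partial^ag_{\rm lo}|\le C\varepsilon N^{|a|}\sum_vw_{zv}^{3/2}\le C\varepsilon\Lambda^{|a|}.$$
By (3), $\sigma^a_{n,t}\le C\varepsilon\Lambda^{|a|}$ on $B_z$ for all $n$ and $|a|\le2$.

Rescale $B_z$ by the factor $N$ and apply (G1) to $e$ and its first derivatives. The variable
$$Y_z=\sup_{B_z}\big(|e|/\varepsilon+|\nabla e|/\omega\big)$$
then satisfies $\mathbb P(Y_z>u\mid\mathcal F)\le Ce^{-cu^2}$.

Let $z,\hat z\in\mathcal Z$ be the centres of nodes containing $x\in U$ and $\hat x_m$. If $|x-\hat x_m|\le1/N$, the quotient defining $G$ is at most $\omega Y_{\hat z}$. Otherwise $N|x-\hat x_m|\ge c(1+N|z-\hat z|)$, and the numerator is at most $\varepsilon(Y_z+Y_{\hat z})$. Hence
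$$G\le C\omega\max_{z\in\mathcal Z}\frac{Y_z}{1+N|z-\hat z|}.$$
Both $\mathcal Z$ and $\hat z$ are $\mathcal F$-measurable. For $u\ge1$, a union bound gives
$$\mathbb P(G>u\omega\mid\mathcal F)\le C\sum_{l\in\mathbb Z^D}e^{-cu^2(1+|l|)^2}\le Ce^{-cu^2}.$$
For $u<1$, enlarge $C$. ∎

### A.5 Proof of Lemma 3.6

Given $\mathcal F_t$, the variable $\partial^a(\tilde\mu_n-\mu_n)(x)$ is centred Gaussian with standard deviation $\sqrt2\,\sigma^a_{n,t}(x)$. Outside an event of probability $Ct^De^{-c\beta^2}$, its absolute value is at most $\beta\sigma^a_{n,t}(x)$ at every point of a net of mesh $c/t$.

Both $\mu_n$ and $\tilde\mu_n$ have the prior as their marginal law. So $\|\tilde\mu_n-\mu_n\|_{C^2}\le\beta$ outside an event of probability $Ce^{-c\beta^2}$. By (3), $\sigma^a_{n,t}$ is $C$-Lipschitz for $|a|\le1$. Passing from $x$ to the nearest net point proves the lemma. ∎

### A.6 Proof of Lemma 3.7

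Let $z\in V$. By (3) and the posterior independence of the local objectives, $v\cdot\nabla\mu'_m(z)$ has posterior variance at least $b^2/J^2$ for every unit vector $v$. The posterior density of $\nabla\mu'_m(z)$ is therefore at most $CJ^D$.

On $\mathcal G$, the inequality $|x_m^*-z|\le s$ implies $|\nabla\mu'_m(z)|\le Cs$. Thus
$$\mathbb P_t(\mathcal G,\ |x_m^*-z|\le s)\le CJ^Ds^D\qquad(z\in V,\ s>0).$$
Covering $S\cap V$ by balls gives $\mathbb P_t(\mathcal G,\ x_m^*\in S\cap V)\le CJ^D\,\mathrm{vol}(S)\le p/2$. Subtracting this from $\mathbb P_t(\mathcal G,\ x_m^*\in V)\ge p$ completes the proof. ∎
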